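\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{geometry}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cond}{Condition}[section]
\theoremstyle{plain}
\newtheorem{prop}[cond]{Proposition}
\newtheorem{cor}[cond]{Corollary}
\newtheorem{lem}[cond]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[cond]{Remark}
\newtheorem{ex}[cond]{Example}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\hell}{\mathscr{H}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bftheta}{{\boldsymbol{\theta}}}

\title{A Short Proof of the Hellinger Rate for\\ Peaks Over a Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasts of extreme events often replace the unknown density of the excesses over a high threshold with a generalised Pareto density. Padoan and Rizzelli showed that, for an extreme value index larger than $-1/2$, the Hellinger distance between the two has exactly the order of the second order von Mises function. We give a short proof of this result. We write the distance in terms of hazard rates and apply the dominated convergence theorem once. This gives the upper and lower bounds together, for all signs of the index, and identifies the limiting constant. We also derive the corresponding guarantees for frequentist and Bayesian predictive densities.
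\end{abstract}

{\it Keywords:} Generalised Pareto, Hazard rate, Hellinger distance, Predictive density, Regular variation, Von Mises condition.

\section{Introduction}

To forecast an event more severe than any on record, one needs a model for a part of the distribution where there are few data or none. The Peaks Over a Threshold (POT) method uses the Generalised Pareto (GP) distribution, which is the limit law of the rescaled excesses over a rising threshold \citep{balkema74,dehaan06}. At a finite threshold this model is only approximate, and forecasts inherit its error.

\citet{raoult03} found the size of this error for distribution functions. \citet{padoan24} studied it for densities, in Hellinger distance. \citet[Proposition 2.2]{padoan23} established that the distance lies between two constant multiples of the von Mises rate function $|A|$ whenever the extreme value index satisfies $\gamma>-1/2$, and built their theory of prediction on this result; see also \citet[Proposition 2.3]{padoan25}.

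The simplest earlier argument known to us is that of \citet[Sections 3.2 and 4]{padoan24}.\footnote{The proofs of \citet{padoan23,padoan25} are placed in supplements, which we have not consulted.} It cuts the Hellinger integral at a level depending on $A$, controls the density ratio below the cut by two auxiliary lemmas, and bounds the two tails separately. When $\gamma<0$, it first shifts one density so that the end-points agree and then estimates the cost of the shift. Its lower bound relies on the expansion of \citet{raoult03}.

In this paper we prove the result without any of these steps, by comparing hazard rates instead of densities. The von Mises condition says that the reciprocal hazard rate of the excesses has slope $\gamma+A$, while that of the GP law has slope $\gamma$. An elementary identity expresses the squared Hellinger distance through the difference of these two functions, as an integral over the \emph{intersection} of the supports. Unequal end-points therefore need no separate estimate. After division by $A^2$, dominated convergence gives a positive finite limit, which proves both bounds. Beyond calculus, the proof uses only the uniform convergence theorem and Potter's bound for regularly varying functions.

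Both ingredients have a history. The reciprocal hazard rate is the basis of the approximations of \citet{smith87}, who also considered Hellinger convergence. The identity, which we prove directly, is the one-jump case of the description of Hellinger integrals by Hellinger processes \citep[Ch.~IV]{jacod87}. Its infinitesimal form is the hazard rate formula for Fisher information of \citet{efron90}. Our contribution is to combine the two with the domination bound \eqref{eq:dom}.

Section \ref{sec:background} fixes the notation and states the main result. Section \ref{sec:forecast} gives its consequences for forecasting, and Section \ref{sec:conclusion} concludes. All proofs are in the supplementary material at the end. The proof of the main result is Section \ref{sec:mainproof}, which can be read directly after Section \ref{sec:background}.

\section{Background}\label{sec:background}

Let $X$ have distribution function $F$ with right end-point $x^*$, and put $Q(p)=F^{\leftarrow}(1-p)$ and $U(v)=Q(1/v)$. The standard GP distribution and its density are
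\[
H_\gamma(x)=1-(1+\gamma x)^{-1/\gamma},\qquad
h_\gamma(x)=(1+\gamma x)^{-1/\gamma-1},\qquad 0\le x<b,
\]
where $b=\infty$ if $\gamma\ge0$ and $b=-1/\gamma$ otherwise. Formulas at $\gamma=0$ are read as limits, and densities vanish outside their stated range. The Hellinger distance between two densities is given by
\[
\hell^2(f,g)=\int\big(\sqrt f-\sqrt g\big)^2=2-2\int\sqrt{fg}.
\]
We work under the following second order von Mises condition.

\begin{cond}\label{cond:SO}
$F$ is twice differentiable, and
\[
A(v)=\frac{vU''(v)}{U'(v)}+1-\gamma
\]
is defined and of constant sign for large $v$. As $v\to\infty$, $|A(v)|$ tends to zero and is regularly varying with index $\rho\le0$.
\end{cond}

This is Condition 2.1 of \citet{padoan23}, whose derivatives are to be read as those of $v\mapsto Q(1/v)$, as in \citet[Condition 3.1]{padoan24}. The requirement $A(v)\to0$ is explicit in \citet{padoan25}. In the 2023 paper it follows from the standing assumption that $\gamma$ is the extreme value index of $F$; see Remark \ref{rem:zero}.

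We need two textbook properties of regularly varying functions \citep[Theorems 1.5.2 and 1.5.6]{bingham87}. The uniform convergence theorem gives
\begin{equation}\label{eq:uct}
A(vz)/A(v)\to z^\rho\quad\text{as }v\to\infty,\text{ locally uniformly in }z>0.
\end{equation}
Potter's bound gives, for each $\delta>0$ and all sufficiently large $v$,
\begin{equation}\label{eq:potter}
0<A(vz)/A(v)\le 2z^\delta\quad\text{for all }z\ge1.
\end{equation}

For a high threshold $t<x^*$, set $v=1/(1-F(t))$ and $s(t)=(1-F(t))/F'(t)$. Write $l_t$ for the density of $(X-t)/s(t)$ given $X>t$. The main result is Proposition 2.2 of \citet{padoan23}, which we obtain in the following sharper form.

\begin{prop}\label{prop:main}
Under Condition \ref{cond:SO} with $\gamma>-1/2$,
\begin{equation}\label{eq:limit}
\lim_{t\to x^*}\frac{\hell^2(l_t,h_\gamma)}{A^2(v)}
=\frac{1}{2(1+2\gamma)(1+\gamma-\rho)(1-2\rho)}.
\end{equation}
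In particular, for some $0<c<C<\infty$ and $t^*<x^*$,
\begin{equation}\label{eq:twosided}
c|A(v)|\le\hell(l_t,h_\gamma)\le C|A(v)|,\qquad t^*\le t<x^*.
\end{equation}
\end{prop}

The range of $\gamma$ cannot be enlarged; see Remark \ref{rem:sharp}.

\section{Probabilistic forecasting}\label{sec:forecast}

Throughout this section Condition \ref{cond:SO} holds with $\gamma>-1/2$. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an independent sample from $F$, and let $k\to\infty$ with $k=o(n)$. For $0<p\le k/n$ put
\[
t=Q(k/n),\qquad t'=Q(p),\qquad m=k/(np).
\]
The targets are the density $f^*_{t'}$ of the excess $X-t'$ and the density $g^*_{t'}$ of the peak $X$, both given $X>t'$. Take a parameter $\bftheta=(\sigma,\xi)\in\Theta=(0,\infty)\times(-1/2,\infty)$ and a proxy $u$ for $t$. Threshold stability of the GP family suggests the forecasts
\[
f^*_{\bftheta,p}(x)=\frac{1}{\sigma m^\xi}\,h_\xi\Big(\frac{x}{\sigma m^\xi}\Big),\qquad
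g^*_{\bftheta,u,p}(x)=f^*_{\bftheta,p}\Big(x-u-\sigma\frac{m^\xi-1}{\xi}\Big).
\]
We measure the model error and the parameter error together by
\[
d=\bar A_n+|\xi-\gamma|+\Big|\log\frac{\sigma}{s(t)}\Big|+\frac{|u-t|}{s(t)},
\qquad \bar A_n=\sup_{n/k\le w\le1/p}|A(w)|.
\]
As in \citet{padoan23}, let $w_\gamma(x)$ be $\log x$, $\log^2x$ or $x^{-\gamma}$ according as $\gamma>0$, $\gamma=0$ or $\gamma<0$.

\begin{cor}\label{cor:det}
There is a constant $K$, depending only on $F$, such that for $n/k$ large enough and all $0<p\le k/n$, $\bftheta\in\Theta$ and $u\in\Real$,
\[
\hell(f^*_{t'},f^*_{\bftheta,p})\le Kd\log(em),\qquad
\hell^2(g^*_{t'},g^*_{\bftheta,u,p})\le Kd\,w_\gamma(em).
\]
\end{cor}

For $\bftheta=(s(t),\gamma)$ and $u=t$ we have $d=\bar A_n$. This is $O(|A(n/k)|)$ if $m$ is bounded, if $\rho<0$, or if $|A|$ is eventually nonincreasing. In these cases we recover Corollary 3.1 of \citet{padoan23}. In the remaining case $\bar A_n$ cannot in general be replaced with $|A(n/k)|$, as Example \ref{ex:sup} shows; \citet[Corollary 3.1]{padoan25} exclude that case by assuming monotonicity.

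\subsection{Frequentist approach}

Given an estimator $\widehat\bftheta_n=(\widehat\sigma_n,\widehat\gamma_n)$, let $\widehat f^{\mathrm{(F)}}_p$ and $\widehat g^{\mathrm{(F)}}_p$ be the forecasts with $\bftheta=\widehat\bftheta_n$ and $u=X_{n-k,n}$.

\begin{prop}\label{prop:freq}
Suppose that $\sqrt k\,\bar A_n=O(1)$ and $|\widehat\gamma_n-\gamma|+|\widehat\sigma_n/s(t)-1|=O_\Prob(k^{-1/2})$. Then
\[
\hell(f^*_{t'},\widehat f^{\mathrm{(F)}}_p)=O_\Prob\big(k^{-1/2}\log(em)\big),\qquad
\hell^2(g^*_{t'},\widehat g^{\mathrm{(F)}}_p)=O_\Prob\big(k^{-1/2}w_\gamma(em)\big).
\]
\end{prop}

\subsection{Bayesian approach}

Keep $u=X_{n-k,n}$. Given a posterior distribution $\Pi_n$ on $\Theta$, let $\widehat f^{\mathrm{(B)}}_p$ and $\widehat g^{\mathrm{(B)}}_p$ be the posterior means of the two forecasts. Suppose there is $R>0$ such that, whenever $\epsilon_n\to0$ and $\sqrt k\,\epsilon_n\to\infty$,
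\begin{equation}\label{eq:post}
\Pi_n\big(|\xi-\gamma|+|\sigma/s(t)-1|>\epsilon_n\big)=O_\Prob\big(e^{-Rk\epsilon_n^2}\big).
\end{equation}
\citet[Theorem 2.8]{dombry25} prove \eqref{eq:post} for the priors used by \citet{padoan23}, when $\sqrt kA(n/k)$ has a finite limit.

\begin{prop}\label{prop:bayes}
Suppose that $\sqrt k\,\bar A_n=O(1)$ and that \eqref{eq:post} holds. There is $R'>0$ such that, for each $\epsilon_n$ as above, the inequalities
\[
\hell(f^*_{t'},f^*_{\bftheta,p})\le\epsilon_n\log(em),\qquad
\hell^2(g^*_{t'},g^*_{\bftheta,u,p})\le\epsilon_nw_\gamma(em)
\]
hold outside a set of posterior mass $O_\Prob(e^{-R'k\epsilon_n^2})$. If also $\log k=o(k\epsilon_n^2)$, then
\[
\hell(f^*_{t'},\widehat f^{\mathrm{(B)}}_p)=O_\Prob\big(\epsilon_n\log(em)\big),\qquad
\hell^2(g^*_{t'},\widehat g^{\mathrm{(B)}}_p)=O_\Prob\big(\epsilon_nw_\gamma(em)\big).
\]
\end{prop}

The total variation distance is at most $\hell$. Hence, in either approach, a region with probability $1-\alpha$ under the estimated density $\widehat g_p$ has true coverage within $\hell(g^*_{t'},\widehat g_p)$ of $1-\alpha$.

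\section{Conclusion}\label{sec:conclusion}

The von Mises condition and the Hellinger distance can both be written exactly in terms of the reciprocal hazard rate. Once this is done, the accuracy of the GP approximation follows by passing to the limit under one integral sign, and $\gamma>-1/2$ is the condition for the limiting integral to converge. Hellinger processes are also defined for dependent observations, so the same approach may be useful for predicting peaks of time series.

\appendix
\section{Supplementary material}

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:mainproof}

On $[0,b)$, write $T=1-H_\gamma$ for the GP survival function and $\tau(x)=T(x)/h_\gamma(x)=1+\gamma x$ for its reciprocal hazard rate.

\begin{lem}\label{lem:id}
Let $f$ be a density that is positive and continuous on $[0,a)$, $0<a\le\infty$, and zero elsewhere. Let $S$ be its survival function and $r=S/f$. Then
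\begin{equation}\label{eq:id}
\hell^2(f,h_\gamma)=\int_0^{a\wedge b}\frac{(r-\tau)^2\sqrt{ST}}{r\tau(\sqrt r+\sqrt\tau)^2}\,\diff x.
\end{equation}
\end{lem}

\begin{proof}
On $[0,a\wedge b)$ the function $\sqrt{ST}$ falls from $1$ to $0$, with derivative $-\frac12(1/r+1/\tau)\sqrt{ST}$. Hence
\[
2-2\int\sqrt{fh_\gamma}=\int_0^{a\wedge b}\Big(\frac1r+\frac1\tau-\frac2{\sqrt{r\tau}}\Big)\sqrt{ST}\,\diff x.
\]
The bracket equals $(\sqrt r-\sqrt\tau)^2/(r\tau)$, which gives \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Differentiating $F(U(w))=1-1/w$ shows that $F'>0$ near $x^*$ and that $s(U(w))=wU'(w)$. Differentiating again gives
\begin{equation}\label{eq:slope}
s'(U(w))=\gamma+A(w).
\end{equation}
The density $l_t$ lives on $[0,a_t)$, where $a_t=(x^*-t)/s(t)$. Its survival function is $S_t(x)=v\{1-F(t+s(t)x)\}$ and its reciprocal hazard rate is $r_t(x)=s(t+s(t)x)/s(t)$. Thus $r_t(0)=1$ and, by \eqref{eq:slope}, $r_t'=\gamma+A(v/S_t)$. This derivative is bounded for large $t$, so
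\begin{equation}\label{eq:D}
D_t(x):=\frac{r_t(x)-\tau(x)}{A(v)}=\int_0^x\frac{A(v/S_t(z))}{A(v)}\,\diff z.
\end{equation}
By Lemma \ref{lem:id},
\[
\frac{\hell^2(l_t,h_\gamma)}{A^2(v)}=\int_0^bJ_t(x)\,\diff x,\qquad
J_t=\frac{D_t^2\sqrt{S_tT}}{r_t\tau(\sqrt{r_t}+\sqrt\tau)^2},
\]
where $J_t(x)=0$ for $x\ge a_t$. We apply dominated convergence as $t\to x^*$.

\medskip\noindent\emph{Pointwise limit.}
Fix $x\in(0,b)$. Since $|r_t(z)-\tau(z)|\le z\sup_{w\ge v}|A(w)|$, for large $t$ the function $r_t$ is bounded away from zero on $[0,x\wedge a_t)$. So is $S_t(z)=\exp(-\int_0^z1/r_t)$, which forces $a_t>x$. Hence $r_t\to\tau$ and $S_t\to T$ uniformly on $[0,x]$. By \eqref{eq:D} and \eqref{eq:uct},
\[
J_t(x)\to J(x):=\frac{T(x)}{4\tau^3(x)}\Big(\int_0^xT(z)^{-\rho}\,\diff z\Big)^2>0.
\]

\noindent\emph{Domination.}
Fix $\delta\in(0,1/4)$ with $\gamma>-1/2+3\delta$, and put $\kappa=1/2-2\delta>0$. For large $t$ we have $r_t'+\kappa\ge\delta$ on all of $[0,a_t)$. Since $S_t'=-S_t/r_t$ and $S_t\le1$,
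\begin{equation}\label{eq:key}
(r_tS_t^{-\kappa})'=(r_t'+\kappa)S_t^{-\kappa}\ge\delta,
\qquad\text{so}\qquad r_tS_t^{-\kappa}\ge\delta x.
\end{equation}
Also $0\le D_t\le2xS_t^{-\delta}$, by \eqref{eq:D}, \eqref{eq:potter} and the monotonicity of $S_t$. Using $(\sqrt{r_t}+\sqrt\tau)^2\ge\tau$, we obtain for $0<x<a_t\wedge b$
\begin{equation}\label{eq:dom}
J_t\le4x^2\,\frac{S_t^{\kappa}}{r_t}\,\frac{\sqrt T}{\tau^2}\le\frac4\delta\,\frac{x\sqrt T}{\tau^2}.
\end{equation}
The right side does not depend on $t$. To integrate it, substitute $T(x)=e^{-y}$, so that $\tau=e^{\gamma y}$, $\diff x=\tau\,\diff y$ and $x/\tau=\int_0^ye^{-\gamma z}\diff z$. This gives
\begin{equation}\label{eq:int}
\int_0^b\frac{x\sqrt T}{\tau^2}\,\diff x=\int_0^\infty e^{-y/2}\int_0^ye^{-\gamma z}\,\diff z\,\diff y=\frac4{1+2\gamma}<\infty.
\end{equation}
Therefore $\hell^2(l_t,h_\gamma)/A^2(v)\to\int_0^bJ\in(0,\infty)$, which proves \eqref{eq:twosided}.

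\medskip\noindent\emph{The constant.}
The same substitution gives
\begin{equation}\label{eq:const}
\int_0^bJ\,\diff x=\frac12\iiint_{0<z_1<z_2<y}e^{(\gamma+\rho)(z_1+z_2)-(1+2\gamma)y}\,\diff y\,\diff z_2\,\diff z_1.
\end{equation}
Integrating in $y$, $z_2$ and $z_1$ in turn yields \eqref{eq:limit}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:det}}

We write $\lesssim$ for inequality up to a constant depending only on $F$. Put $v=n/k$ and $L=\log m$, and keep $\delta$ as above. Since $\hell^2\le2$ and $1+L=\log(em)\lesssim w_\gamma(em)$, we may assume that $d(1+L)\le\delta$.

For $0\le y\le L$ let $\widehat q(y)=\sigma e^{\xi y}$ and, using \eqref{eq:slope},
\[
q(y)=\frac{\diff}{\diff y}U(ve^y)=s(U(ve^y))=s(t)\exp\Big(\gamma y+\int_0^yA(ve^z)\,\diff z\Big).
\]
Then $|\widehat q(y)/q(y)-1|\le2d(1+y)$ and $q(y)/q(L)\le2e^{-\gamma(L-y)}$. The true scale and threshold are $s(t')=q(L)$ and $t'=t+\int_0^Lq$. The forecast uses $\widehat q(L)$ and $u+\int_0^L\widehat q$ instead. So the scale ratio $\lambda=\widehat q(L)/q(L)$ and the shift $\mu=(u+\int_0^L\widehat q-t')/s(t')$ satisfy
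\[
|\lambda-1|\le2d(1+L),\qquad
|\mu|\lesssim d\Big(e^{-\gamma L}+\int_0^L(1+y)e^{-\gamma(L-y)}\,\diff y\Big)\lesssim d\,w_\gamma(em).
\]

Let $f=h_\xi(\cdot/\lambda)/\lambda$. By affine invariance, the two distances to be bounded are $\hell(l_{t'},f)$ and $\hell(l_{t'},f(\cdot-\mu))$. The reciprocal hazard rate of $f$ is $r=\lambda+\xi x$, so $|r-\tau|\le2d(1+L)(1+x)$. Both $\lambda$ and $\xi+1/2$ are at least $\delta$. The differentiation in \eqref{eq:key}, with $\kappa=1/2$, therefore gives $rS^{-1/2}\ge\delta(1+x)$ for the survival function $S$ of $f$. By Lemma \ref{lem:id} and \eqref{eq:int},
\[
\hell^2(f,h_\gamma)\le\frac{4d^2(1+L)^2}{\delta}\int_0^b\frac{(1+x)\sqrt T}{\tau^2}\,\diff x\lesssim d^2(1+L)^2.
\]
Proposition \ref{prop:main} gives $\hell(l_{t'},h_\gamma)\lesssim|A(1/p)|\le d$, and the first claim follows from the triangle inequality.

Since $h_\gamma$ is nonincreasing on $[0,\infty)$ and $h_\gamma(0)=1$,
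\[
\hell^2(h_\gamma,h_\gamma(\cdot-\mu))\le\int|h_\gamma-h_\gamma(\cdot-\mu)|=2H_\gamma(|\mu|)\le2|\mu|.
\]
The triangle inequality now gives $\hell^2(l_{t'},f(\cdot-\mu))\lesssim d^2(1+L)^2+|\mu|\lesssim d\,w_\gamma(em)$. \qed

\subsection{Proofs of Propositions \ref{prop:freq} and \ref{prop:bayes}}

Under the von Mises condition $A(v)\to0$, the variable $\sqrt k(X_{n-k,n}-t)/s(t)$ is asymptotically standard normal \citep[Theorem 2.2.1]{dehaan06}. In Proposition \ref{prop:freq} we thus have $d=O_\Prob(k^{-1/2})$, and Corollary \ref{cor:det} gives the result.

In Proposition \ref{prop:bayes}, the event $\bar A_n+|X_{n-k,n}-t|/s(t)\le\epsilon_n/(2K)$ has probability tending to one. On this event and for large $n$, every $\bftheta$ with $|\xi-\gamma|+|\sigma/s(t)-1|\le\epsilon_n/(4K)$ has $d\le\epsilon_n/K$. Corollary \ref{cor:det} and \eqref{eq:post} give the first claim with $R'=R/(4K)^2$. The second follows from Jensen's inequality, because $\hell^2$ is convex in each argument and bounded by $2$, and $e^{-R'k\epsilon_n^2}=o(1/k)=o(\epsilon_n^2)$. \qed

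\subsection{Remarks on the assumptions}

\begin{rem}\label{rem:zero}
Suppose that $F$ has extreme value index $\gamma$ and satisfies Condition \ref{cond:SO}, except possibly for $A(v)\to0$. The domain of attraction condition gives
\[
\frac{U(4v)-U(2v)}{U(2v)-U(v)}=\frac{\int_v^{2v}2U'(2w)\,\diff w}{\int_v^{2v}U'(w)\,\diff w}\to2^\gamma.
\]
By the mean value theorem, $2U'(2w)/U'(w)=2^{\gamma+A(z)}$ for some $z\in(w,2w)$. If $|A(v_j)|$ stayed away from zero along some $v_j\to\infty$, then by \eqref{eq:uct} $A$ would stay away from zero, with a fixed sign, on the intervals $[v_j,4v_j]$. This contradicts the limit above, so $A(v)\to0$.
\end{rem}

\begin{rem}\label{rem:sharp}
Lemma \ref{lem:id}, the limit $J_t\to J$ and formula \eqref{eq:const} hold for every real $\gamma$. For $\gamma\le-1/2$ the integral \eqref{eq:const} is infinite, so $\hell(l_t,h_\gamma)/|A(v)|\to\infty$ by Fatou's lemma.
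\end{rem}

\begin{ex}\label{ex:sup}
Take $\gamma=0$ and $A(e^y)=y^{-3-\cos\log y}$ for large $y$. The derivative of $\log A(e^y)$ tends to zero, so Condition \ref{cond:SO} holds with $\rho=0$. Let $p=1/n$, $k=\lfloor n^{1-\beta}\rfloor$ with $\beta=e^{-2\pi}$, and $\bftheta=(s(t),0)$. Then $A(n/k)\log m\to0$.

Put $y_j=e^{2\pi j}$ and consider $n=\lfloor e^{y_{j+1}}\rfloor$, so that $\log(n/k)=y_j+o(1)$. Along this subsequence $A(n/k)\log m=O(y_j^{-3})$ and $A(1/p)=O(y_j^{-4})$, whereas
\[
\ell:=\log\frac{s(t')}{s(t)}=\int_{\log(n/k)}^{\log n}A(e^y)\,\diff y\ge\int_{e^{\pi/2}y_j}^{e^\pi y_j}y^{-3}\,\diff y\gtrsim y_j^{-2}.
\]
The exponential densities with scales $s(t)$ and $s(t')$ are at squared Hellinger distance $2-2/\cosh(\ell/2)$. Proposition \ref{prop:main} and the triangle inequality give $\hell(f^*_{t'},f^*_{\bftheta,p})\gtrsim y_j^{-2}$, which is not $O(A(n/k)\log m)$.
\end{ex}

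\begin{thebibliography}{99}

\bibitem[Balkema and de Haan(1974)]{balkema74}
Balkema, A. A. and L. de Haan (1974). Residual life time at great age. \emph{The Annals of Probability} 2, 792--804.

\bibitem[Bingham et al.(1987)]{bingham87}
Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[de Haan and Ferreira(2006)]{dehaan06}
de Haan, L. and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Dombry et al.(2025)]{dombry25}
Dombry, C., S. A. Padoan, and S. Rizzelli (2025). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720, version dated April 2025.

\bibitem[Efron and Johnstone(1990)]{efron90}
Efron, B. and I. M. Johnstone (1990). Fisher's information in terms of the hazard rate. \emph{The Annals of Statistics} 18, 38--62.

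\bibitem[Jacod and Shiryaev(1987)]{jacod87}
Jacod, J. and A. N. Shiryaev (1987). \emph{Limit Theorems for Stochastic Processes}. Springer.

\bibitem[Padoan and Rizzelli(2023)]{padoan23}
Padoan, S. A. and S. Rizzelli (2023). Statistical prediction of peaks over a threshold. arXiv:2311.11852.

\bibitem[Padoan and Rizzelli(2024)]{padoan24}
Padoan, S. A. and S. Rizzelli (2024). Strong convergence of peaks over a threshold. \emph{Journal of Applied Probability} 61. Cited from arXiv:2301.02171, version dated October 2023.

\bibitem[Padoan and Rizzelli(2025)]{padoan25}
Padoan, S. A. and S. Rizzelli (2025). Statistical prediction of peaks over a threshold. Extended version, arXiv:2504.04602.

\bibitem[Raoult and Worms(2003)]{raoult03}
Raoult, J.-P. and R. Worms (2003). Rate of convergence for the generalized Pareto approximation of the excesses. \emph{Advances in Applied Probability} 35, 1007--1027.

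\bibitem[Smith(1987)]{smith87}
Smith, R. L. (1987). Approximations in extreme value theory. Technical Report 205, Center for Stochastic Processes, University of North Carolina.

\end{thebibliography}

\end{document}
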